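\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Graphon Design for Deadlock-Free Coordination under Bounded Rationality: A Sharp Density Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population that learns a stag hunt on a network can become deadlocked at the safe action, even when the risky action is efficient and risk dominant. This paper determines how dense a network can be before such deadlocks are unavoidable. We consider logit learning on a graphon, with task difficulty $\theta<1/2$ and an arbitrary bounded rationality profile. Up to the edge density $\rho^\star=(1-2\theta)/(1-\theta)$, an explicit band graphon, built from the ranking of the agents by rationality, has a unique and globally attracting steady state. Above $\rho^\star$, every graphon has a deadlock once all agents are sufficiently rational. We also find the exact threshold when the ranking is unknown. For sufficiently noisy humans, machines whose rationality tends to infinity, and noncritical densities that allow the humans to be linked to everyone, we compute the optimal worst-case adoption and give asymptotically optimal graphons. In networks of $N$ agents, $\rho^\star$ separates bounded learning times from times that are exponential in $N$ on every graph, provided that all agents are sufficiently rational.
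\end{abstract}

\section{Introduction}

A group can fail to coordinate because its members make errors. It can also fail because they make too few: if everyone hunts hare, a precise optimizer has no reason to be the first to hunt stag. The experiments of Shirado and Christakis \cite{shirado} showed, in a graph coloring game, that a few noisy agents in central positions can release a group from a deadlock. This raises a design question. Given a population with heterogeneous rationality and a required level of connectivity, which networks rule out deadlocks, and where should the noisy agents be placed?

Wang, Phi, and Vasconcelos \cite{source} called for a mathematical theory of this phenomenon and proposed a model for it. A continuum of agents plays a stag hunt on a \emph{graphon} \cite{parise} under logit learning \cite{blume}, and a designer maximizes steady-state adoption at a prescribed edge density $\rho$. They argue that stochastic block models (SBMs) suffice for two agent types, a claim that is neither used nor examined here. Their analysis assumes that rationality times degree is less than $4$ for every agent. This makes the steady state unique, so it excludes deadlocks from the outset. It also forces $\rho$ to vanish as all agents become more rational.

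Outside this regime, connectivity has two opposing effects. Adding edges raises the stationary probability of coordination \cite{wav}, but it can make stationarity very slow to arrive. Ellison \cite{ellison} contrasted local and global interaction, and Morris \cite{morris} characterized best-response contagion through cohesive sets. Montanari and Saberi \cite{ms} expressed the low-noise learning time of a given graph through its \emph{tilted cutwidth}, and showed that well-connected graphs are slow. Known guarantees for general networks require enough noise or a large enough payoff advantage \cite{ky,abpy}, or a contraction condition \cite{spectral}. Other remedies change the revision rule \cite{osawa}, seed adopters \cite{garbe}, or design information on a fixed network \cite{farhadi}. To our knowledge, the extremal problem over all networks of a given density has not been solved, even for identical agents.

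Here, we show that this problem has a sharp threshold. Let the task difficulty be $\theta<1/2$. Rank the agents from most to least rational, and link two of them when their ranks differ by a factor of at most $1/(1-\rho)$. If $\rho\le\rho^\star=(1-2\theta)/(1-\theta)$, this network has a unique steady state for \emph{every} bounded rationality profile. If $\rho>\rho^\star$, every network has a deadlock when all agents are rational enough. For $\theta=0.3$, the value used in \cite{source}, four out of every seven pairs can therefore be linked with no risk of deadlock, and this fraction cannot be improved. The positive result is not asymptotic. It rests on an exact identity for the logit response on this band. The negative result rests on an inequality that bounds edge density by energy barriers.

The same inequality gives three further results. The first is the threshold for a designer who does not know the ranking. The second is the optimal worst-case adoption for highly rational machines and sufficiently noisy humans, at noncritical densities large enough to link the humans to everyone. The third is the fastest learning time above $\rho^\star$ for $N$ agents of common rationality $\beta$, whose exponent we determine to leading order in $\beta$.

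Section~\ref{sec:setup} describes the game, and Section~\ref{sec:logit} defines deadlocks and the design objective. Section~\ref{sec:barrier} proves the density inequality, and Section~\ref{sec:threshold} establishes the thresholds. Section~\ref{sec:bimodal} treats humans and machines, and Section~\ref{sec:finite} treats finite populations. Section~\ref{sec:numerical} evaluates the formulas, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{source}. The agents are the points of $[0,1]$. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $D(x)\Equaldef\int_0^1W(x,y)\,dy$ is the degree of $x$. For $\rho\in(0,1)$, let $\mathcal W_\rho$ be the set of graphons with $\iint W=\rho$. Functions that agree almost everywhere are identified.

\subsection{Graphon Coordination Game}

A strategy profile is a measurable function $a:[0,1]\to[0,1]$, where $a(x)$ is the probability that $x$ hunts stag. Its \emph{mass} is $\int a$. The incentive of $x$ to hunt stag is
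\begin{equation}
z_a(x)\Equaldef\int_0^1W(x,y)\bigl(a(y)-\theta\bigr)\,dy .
\end{equation}
We assume that $\theta\in(0,1/2)$, so that stag is risk dominant, and we write
\begin{equation}
r\Equaldef\frac{1-\theta}{\theta},\quad
\rho^\star\Equaldef1-\frac1r,\quad
\lambda_k\Equaldef\sum_{j=0}^{k-1}r^j .
\end{equation}
Thus $\lambda_0=0$ and $\lambda_{k+1}=1+r\lambda_k$.

\subsection{Potential Game Structure}

The \emph{energy} of a profile is the negative of the game's potential:
\begin{equation}
E(a)\Equaldef\theta\int Da-\frac12\iint W(x,y)a(x)a(y).
\end{equation}
Along a differentiable path of profiles,
\begin{equation}\label{eq:dE}
\frac{d}{dt}E(a_t)=-\int\dot a_t\,z_{a_t}.
\end{equation}

\section{Logit Learning Dynamics}\label{sec:logit}

A \emph{rationality profile} is a bounded measurable function $\beta:[0,1]\to[0,\infty)$. With $\sigma(z)\Equaldef1/(1+e^{-z})$, learning follows
\begin{equation}\label{eq:dyn}
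\dot a_t=\mathcal F(a_t)-a_t,\qquad
\mathcal F(a)\Equaldef\sigma(\beta z_a).
\end{equation}
The steady states are the fixed points of $\mathcal F$.

\subsection{Steady States and Deadlocks}

\begin{proposition}\label{prop:basic}
For every graphon and rationality profile, the following hold.
\begin{enumerate}[(i)]
\item There are a least steady state $\underline a$ and a greatest one $\overline a$. The trajectory from $1$ decreases to $\overline a$. If $a_0\le\mathcal F(a_0)$ and $a_0\le\underline a$, the trajectory from $a_0$ increases to $\underline a$. If $\mathcal F(v)\le v$, then $\underline a\le v$.
\item The only steady state with $a\ge1/2$ is $\overline a$.
\end{enumerate}
Part (i) also holds for any response $\mathcal F(a)(x)=g(x,z_a(x))$ with values in $(0,1]$ that is nondecreasing and uniformly Lipschitz in its second argument.
\end{proposition}

\begin{proof}
Part (i) is the usual monotonicity argument. Picard iteration in $L^\infty$ of
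\[
a_t=e^{-t}a_0+\int_0^te^{s-t}\mathcal F(a_s)\,ds
\]
shows that the flow preserves order. It also shows that $a_0\le\mathcal F(a_0)$ implies $a_h\ge a_0$, and hence $a_{t+h}\ge a_t$. The reversed inequalities are analogous. Monotone trajectories converge to steady states by dominated convergence, and comparison with the trajectories from $0$ and $1$ gives (i).

Since $\mathcal F(1/2)\ge1/2$, we have $\overline a\ge1/2$. Let $a\ge1/2$ be a steady state, and let $\mu\in(0,1]$ be the essential infimum of $(a-\theta)/(\overline a-\theta)$. Then $z_a\ge\mu z_{\overline a}\ge0$. Concavity of $\sigma$ on $[0,\infty)$ gives
\[
a-\theta\ge\mu(\overline a-\theta)+(1-\mu)(1/2-\theta).
\]
This contradicts the definition of $\mu$ unless $\mu=1$.
\end{proof}

\begin{definition}
A \emph{deadlock} is a steady state other than $\overline a$. Equivalently, it is a steady state in which a positive mass of agents hunts hare with probability greater than $1/2$. A graphon with no deadlock is \emph{deadlock-free} for $\beta$.
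\end{definition}

On a deadlock-free graphon, every trajectory of \eqref{eq:dyn} converges to $\overline a$ in $L^1$.

\subsection{Optimization Problem}

The adoption that a graphon guarantees from every initial condition is
\begin{equation}
\underline J(W)\Equaldef\int_0^1\underline a(x)\,dx .
\end{equation}
This equals the objective $J_1$ of \cite{source} when the steady state is unique. We ask when $\mathcal W_\rho$ contains a deadlock-free graphon, and how large $\underline J$ can be on $\mathcal W_\rho$.

\section{Energy Barriers of Dense Graphons}\label{sec:barrier}

The following inequality underlies our impossibility results for general graphons. Its equality case will identify the optimal designs.

\begin{lemma}\label{lem:layer}
Let $W$ be a graphon on an interval of length $q_0$, with $E$ computed on that interval, and allow any $\theta\in(0,1)$. Let $1=m_0\ge m_1\ge\dots\ge m_{K+1}=0$ be profiles with masses $q_k$. Then
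\begin{multline}\label{eq:layer}
\iint W\le\sum_{k=0}^Kr^k(q_k-q_{k+1})^2\\
+\frac2\theta\sum_{k=1}^Kr^{k-1}E(m_k).
\end{multline}
Equality holds if the functions $m_k-m_{k+1}$ are indicators of sets, called layers, such that $W=1$ within each layer and $W=0$ between nonconsecutive layers.
\end{lemma}

\begin{proof}
Put $p_k=m_k-m_{k+1}$ and $e_{ij}=\iint W(x,y)p_i(x)p_j(y)\ge0$. Since $m_k=\sum_{i\ge k}p_i$ and $1/\theta=1+r$,
\[
\frac2\theta E(m_k)=\sum_{i,j}e_{ij}
\bigl(\one_{i\ge k}+\one_{j\ge k}-(1+r)\one_{i,j\ge k}\bigr).
\]
The last term of \eqref{eq:layer} is therefore $\sum_{i,j}C_{ij}e_{ij}$, where $C$ is symmetric and $C_{ij}=\lambda_i-r\lambda_j$ for $i\ge j$. We have $C_{jj}=1-r^j$, $C_{j+1,j}=1$, and $C_{ij}>1$ for $i>j+1$. Hence
\[
\iint W=\sum_{i,j}e_{ij}\le\sum_jr^je_{jj}+\sum_{i,j}C_{ij}e_{ij}.
\]
Finally, $e_{jj}\le(q_j-q_{j+1})^2$. Both steps are equalities in the stated case.
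\end{proof}

Define
\begin{equation}\label{eq:Gamma}
\Gamma(\rho)\Equaldef\sup_{K\ge1}\ \frac{\theta}{2\lambda_K}
\left(\rho-\frac{r^K}{\lambda_{K+1}}\right).
\end{equation}
This function is nondecreasing and Lipschitz. Because $r^K/\lambda_{K+1}=(\sum_{k=0}^Kr^{-k})^{-1}$ decreases to $\rho^\star$, we have $\Gamma(\rho)>0$ exactly when $\rho>\rho^\star$.

\begin{lemma}\label{lem:barrier}
Let $W$ have density at least $\rho$. Along every nondecreasing $L^1$-continuous path from $0$ to a profile of mass at least $1/r$, the supremum of $E$ is at least $\Gamma(\rho)$.
\end{lemma}

\begin{proof}
Fix $K$ and put $q_k=\lambda_{K+1-k}/\lambda_{K+1}$. Since $q_1<1/r$, the path contains nested profiles $m_1,\dots,m_K$ with these masses. The first sum in \eqref{eq:layer} equals $r^K/\lambda_{K+1}$, so
\begin{equation}\label{eq:line}
\rho\le\frac{r^K}{\lambda_{K+1}}+\frac{2\lambda_K}{\theta}\sup E .
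\end{equation}
Rearranging and taking the supremum over $K$ proves the claim.
\end{proof}

Noise, on the other hand, can raise the energy only by a limited amount.

\begin{lemma}\label{lem:noise}
Let $g$ be as in Proposition~\ref{prop:basic}, with $g(x,z)\le e^{\beta_0(z+\delta)}$ for some $\beta_0>0$ and $\delta\ge0$. Then the trajectory from $0$ satisfies $E(a_t)\le1/\beta_0+\delta$ for all $t\in[0,\infty]$.
\end{lemma}

\begin{proof}
Since $\dot a_t\ge0$, we have $a_t\le g(\cdot,z_{a_t})$. Thus $-z_{a_t}\le\delta-\beta_0^{-1}\log a_t$ for $t>0$. Insert this in \eqref{eq:dE}, integrate in time, and use $\int_0^1(-\log u)\,du=1$.
\end{proof}

\section{Structure of Deadlock-Free Graphons}\label{sec:threshold}

For $c>1$, define the \emph{band graphon}
\begin{equation}
B_c(x,y)\Equaldef\one\{x/c\le y\le cx\}.
\end{equation}
Its density is $1-1/c$. Agents near $0$ have few neighbors, so they act almost at random and start the adoption process. Suppose that $c=r$ and that exactly the agents in $[0,x]$ hunt stag, with $x\le1/r$. Then agent $x$ is indifferent. The critical band is thus marginal at every such $x$, and we need an exact argument to show that adoption never stops.

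\subsection{An Identity on the Half-Line}

\begin{lemma}\label{lem:half}
Let $c>1$, $b>0$, and $\vartheta=1/(1+c)$. If a measurable function $a:(0,\infty)\to[0,1]$ satisfies
\begin{equation}\label{eq:half}
a(y)=\sigma\Bigl(b\int_{y/c}^{cy}\bigl(a(x)-\vartheta\bigr)\,dx\Bigr),\quad y>0,
\end{equation}
then $\limsup_{y\to\infty}a(y)\ge1/2$.
\end{lemma}

\begin{proof}
Rescaling $y$, we may take $b=1$. By \eqref{eq:half}, $a$ extends to a $C^1$ function from $[0,\infty)$ to $(0,1)$, with $a(0)=1/2$. Put
\[
P(y)=c\,a(cy),\qquad Q(y)=\bigl(1-a(y/c)\bigr)/c .
\]
Since $\vartheta(c-1/c)=1-1/c$, differentiation gives
\begin{equation}\label{eq:lattice}
a'=a(1-a)(P+Q-1).
\end{equation}
Define
\[
\eta(y)\Equaldef\exp\int_0^y\bigl(aP-(1-a)Q\bigr).
\]
By \eqref{eq:lattice},
\begin{align*}
\bigl(\log[a\eta]\bigr)'&=P-(1-a),\\
\bigl(\log[(1-a)\eta]\bigr)'&=a-Q .
\end{align*}
Moreover, $c\,(a(cy)-Q(cy))=P(y)-(1-a(y))$. The two sides of
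\begin{equation}\label{eq:identity}
\bigl(1-a(cy)\bigr)\eta(cy)=a(y)\eta(y)
\end{equation}
thus have the same logarithmic derivative. Both equal $1/2$ at $y=0$, so \eqref{eq:identity} holds for all $y$.

Let $\chi=a(1-a)\eta>0$. Applying \eqref{eq:identity} at $y$ and at $y/c$ yields
\[
c\,\chi(cy)=(aP\eta)(y),\quad
\chi(y/c)/c=\bigl((1-a)Q\eta\bigr)(y).
\]
Hence $\eta'(y)=c\,\chi(cy)-\chi(y/c)/c$, and
\begin{equation}\label{eq:eta}
\eta(y)=1+\int_{y/c}^{cy}\chi\ \ge\ 1 .
\end{equation}
If $a\le\bar p<1/2$ on some interval $[Y,\infty)$, then \eqref{eq:identity} gives $\eta(c^nY)\le(\bar p/(1-\bar p))^n\eta(Y)\to0$. This contradicts \eqref{eq:eta}.
\end{proof}

\begin{remark}
Equation \eqref{eq:lattice} resembles the modified Volterra lattice, with dilations in place of shifts. The function $\eta$ was suggested by the Miura and B\"acklund transformations of that lattice \cite{wadati}. The proof uses no result from this theory.
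\end{remark}

\subsection{The Density Threshold}

Indexing the agents by rank makes any rationality profile nonincreasing, so part (i) below applies to every population whose ranking is known.

\begin{theorem}\label{thm:main}
Let $\beta$ be a rationality profile, and let $\beta_0=\inf\beta$.
\begin{enumerate}[(i)]
\item Let $0<\rho\le\rho^\star$ and $c=1/(1-\rho)$. If $\beta$ is nonincreasing, then $B_c\in\mathcal W_\rho$ is deadlock-free. If also $\beta_0>0$, then
\begin{equation}\label{eq:perf}
\underline J(B_c)\ge1-\frac{2}{(1-2\theta)\rho\beta_0}.
\end{equation}
\item Let $\rho>\rho^\star$ and $\beta_0>1/\Gamma(\rho)$. Then every $W\in\mathcal W_\rho$ has a deadlock, and $\underline J(W)<\theta/(1-\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $a$ be a steady state, extended by $a=\theta$ on $(1,\infty)$. For a function $v$ on $(0,\infty)$, write
\[
Zv(y)\Equaldef\int_{y/c}^{cy}(v-\theta).
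\]
Then $Za$ is continuous, and we may take $a=\sigma(\beta Za)$ everywhere on $(0,1]$. As $\beta$ is bounded and $|Za(y)|\le cy$, we have $a(y)\to1/2$ as $y\to0$. Thus $Za>0$ near $0$.

Suppose that $a$ is a deadlock. Then $Za$ has a first zero $A\in(0,1)$, and $a\ge1/2$ on $(0,A]$. Put $b=\beta(A)$. We have $b>0$, since otherwise $a=1/2$ on $[A,1]$. Monotonicity of $\beta$ gives
\begin{equation}\label{eq:compare}
\begin{aligned}
a&\ge\sigma(bZa)&&\text{on }(0,A],\\
a&\ge\min\{\kappa,\sigma(bZa)\}&&\text{on }(A,\infty),
\end{aligned}
\end{equation}
where $\kappa=1/2$ on $(A,1]$ and $\kappa=\theta$ on $(1,\infty)$. From this we construct a solution forbidden by Lemma~\ref{lem:half}.

Let $v_n=a$ on $(0,A]$ for all $n$. On $(A,\infty)$, let
\[
v_0=0,\qquad v_{n+1}=\min\{\kappa,\sigma(bZv_n)\}.
\]
By induction and \eqref{eq:compare}, $v_n\le v_{n+1}\le a$.

Suppose that $v_n$ is nonincreasing on $(A,\infty)$, as $v_0$ is. Then $\tilde v_n=\min\{v_n,1/2\}$ is nonincreasing on $(0,\infty)$. For $y\ge A$,
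\begin{multline*}
\frac{Zv_n(y)}{y}=\int_{1/c}^{c}\bigl(\tilde v_n(ty)-\theta\bigr)\,dt\\
+\frac1y\int_{\min\{y/c,A\}}^{A}\Bigl(a-\frac12\Bigr).
\end{multline*}
Both terms are nonincreasing in $y$, and $Zv_n(A)\le Za(A)=0$. Hence $Zv_n$ is nonpositive and nonincreasing on $[A,\infty)$, and $v_{n+1}$ is nonincreasing on $(A,\infty)$.

The limit $v\le a$ therefore satisfies $v=\min\{\kappa,\sigma(bZv)\}$ on $(A,\infty)$, and $\sigma(bZv)$ is nonincreasing and at most $1/2$ there. If $\sigma(bZv(1))\ge\theta$, then $v\ge\theta$ on $(A,1]$. In that case $a\ge\theta$ everywhere, and
\[
Za(A)\ge(1/2-\theta)(A-A/c)>0,
\]
which is false. So $\sigma(bZv)<\theta$ on $[1,\infty)$, and consequently $v=\sigma(bZv)$ on all of $(A,\infty)$. On $(0,A]$, we have $v\ge\sigma(bZv)$ by \eqref{eq:compare} and $v\le a$.

Since $c\le r$, we have $\vartheta=1/(1+c)\ge\theta$. The right-hand side of \eqref{eq:half} thus maps $v$ to a function no larger than $v$. Its iterates decrease to a solution of \eqref{eq:half} that is at most $\theta$ on $(1,\infty)$. This contradicts Lemma~\ref{lem:half}, so $B_c$ is deadlock-free.

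Now $a\ge1/2$ and $D(x)\ge\rho x$, whence
\[
1-a(x)\le\exp\bigl(-\beta_0(1/2-\theta)\rho x\bigr).
\]
Integration gives \eqref{eq:perf}.

For (ii), note that $\sigma(\beta(x)z)\le e^{\beta_0z}$ for all $z$. By Lemma~\ref{lem:noise}, $E\le1/\beta_0<\Gamma(\rho)$ along the trajectory from $0$ to $\underline a$. Lemma~\ref{lem:barrier} then gives $\underline J(W)<1/r$. If $\underline a\ge1/2$, we could continue this path linearly from $\underline a$ to $1$. The incentives on that segment are nonnegative, so $E$ would not increase, contradicting Lemma~\ref{lem:barrier}. Hence $\underline a$ is a deadlock.
\end{proof}

\subsection{Unknown Rationality}

The ranking matters. A purely random agent early in the band never supplies more than half a unit of adoption to its successors. The next theorem gives the exact cost of not knowing where such agents are.

\begin{theorem}\label{thm:blind}
Let $\rho\in(0,1)$. There is a single $W\in\mathcal W_\rho$ that is deadlock-free for all rationality profiles if and only if
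\begin{equation}\label{eq:blind}
\rho\le\frac{1-4\theta}{1-2\theta}.
\end{equation}
In particular, no such graphon exists when $\theta\ge1/4$.
\end{theorem}

\begin{proof}
Put $\tilde r=(1-2\theta)/(2\theta)$, so that \eqref{eq:blind} reads $\rho\le1-1/\tilde r$. If it holds, take $B_c$ with $c=1/(1-\rho)\le\tilde r$. As in the previous proof, and for any $\beta$, a deadlock yields a first zero $A$ of $Za$ with $a\ge1/2$ on $(0,A]$. Since $a>0$, we obtain the contradiction
\[
Za(A)>A(1-1/c)\bigl(1/2-\theta-c\theta\bigr)\ge0 .
\]

Conversely, let $W$ be deadlock-free for all profiles. Fix $b>0$, and let $a$ be the least steady state for the response $g(z)=\min\{1/2,\sigma(bz)\}$. It is also a logit steady state for $\beta=b\one\{z_a<0\}$, so $a\equiv1/2$.

By Lemma~\ref{lem:noise}, the trajectory $a_t$ for $g$ increases from $0$ to $1/2$ with $E(a_t)\le1/b$. The path $2a_t$ runs from $0$ to $1$, and its energy at difficulty $2\theta$ equals $4E(a_t)$. Applying Lemma~\ref{lem:layer} at that difficulty, as in \eqref{eq:line}, and letting $b\to\infty$ gives
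\[
\rho\le\Bigl(\sum_{k=0}^K\tilde r^{-k}\Bigr)^{-1}\quad\text{for every }K.
\]
The right-hand side tends to $\max\{0,1-1/\tilde r\}$.
\end{proof}

\subsection{Stochastic Block Models}

An SBM with $K$ blocks is a graphon that is constant on the products of the sets of a $K$-part partition. At a fixed density, a deadlock-free SBM needs at least of order $\log\beta_0$ blocks.

\begin{proposition}\label{prop:sbm}
An SBM in $\mathcal W_\rho$ with $K$ blocks has a deadlock whenever $\beta_0=\inf\beta$ satisfies
\[
\rho\beta_0>(1+3/\theta)^K(3/\theta)\log(3/\theta).
\]
\end{proposition}

\begin{proof}
Let $d=3\log(3/\theta)/(\theta\beta_0)$, and let $S$ be the union of the blocks of degree at most $d$. While some other block $S'$ has $\int_SW(x,y)\,dy>\theta D(x)/3$ for $x\in S'$, add it to $S$. Such a block satisfies $\int_{S'}D\le(3/\theta)\int_SD$. At termination, $\int_SD\le(1+3/\theta)^Kd<\rho$, so the complement of $S$ has positive mass.

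Let $v=1$ on $S$ and $v=\theta/3$ elsewhere. Outside $S$, we have $z_v\le-\theta D/3\le-\theta d/3$, and hence $\mathcal F(v)\le\theta/3$. Proposition~\ref{prop:basic} gives $\underline a\le v$.
\end{proof}

\section{Optimal Edge Allocation for Bimodal Rationality}\label{sec:bimodal}

Theorem~\ref{thm:main} shows that densities above $\rho^\star$ require noisy agents. We now determine how much they can achieve. Let $\ell\in(0,1)$ and $M=1-\ell$. Machines occupy $I=[0,M]$ and have rationality $\beta_M$, which will tend to infinity. Humans occupy $H=(M,1]$ and have a fixed rationality $\beta_H\ge0$ with
\begin{equation}\label{eq:noisy}
\theta\beta_H<\log r,\qquad\ell\beta_H<4 .
\end{equation}
The labels follow \cite{source}; the noisy type may equally consist of bots, as in \cite{shirado}.

Incentives are at least $-\theta$, so \eqref{eq:noisy} ensures that the human response always exceeds $\theta$. If the humans are linked to everyone and machine adoption has mass $t$, they play the unique solution $\alpha(t)$ of
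\[
\alpha=\sigma\bigl(\beta_H(t+\ell\alpha-\theta)\bigr).
\]
They then add $\theta s(t)$ to the incentive of each machine, where
\[
s(t)\Equaldef\ell\bigl(\alpha(t)-\theta\bigr)/\theta .
\]
The function $s$ is positive, continuous, and nondecreasing on $[0,\infty)$.

This support allows a wider band. Define its upper and lower edges $\phi$ and $\psi$ by
\begin{equation}\label{eq:phi}
\phi(x)=x+r\bigl(x-\psi(x)\bigr)+s(x),
\end{equation}
with $\psi=0$ on $[0,s(0)]$ and $\psi=\phi^{-1}$ beyond $s(0)$. These rules determine both functions successively. Indeed, if $\psi$ is known and $(1/r)$-Lipschitz on $[0,x]$, then $\phi$ has slope at least $r$ there, which extends $\psi$ to $[0,\phi(x)]\supseteq[0,rx]$. Put
\[
q^\star\Equaldef\psi(M)<M/r,\qquad
\Lambda\Equaldef\sum_{k\ge1}r^{k-1}\psi^k(M),
\]
where $\psi^k$ is the $k$th iterate. Only finitely many terms are nonzero.

\begin{assumption}\label{ass:human}
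In addition to \eqref{eq:noisy},
\[
\ell\alpha(0)<\theta,\qquad\beta_H(\ell+\theta M+\Lambda)\le4 .
\]
\end{assumption}

The first inequality says that the humans alone cannot tip the complete graph, and it is equivalent to $q^\star>0$. For $\beta_H=0$, the assumption reduces to $\ell<2\theta$.

For $q\in[0,q^\star]$ and $w\in[0,1]$, let $W_{q,w}$ equal $1$ on every pair containing a human. For machines $x<y$, let
\begin{equation}
W_{q,w}(x,y)=
\begin{cases}
0&\text{if }x\le q\text{ and }y>\phi(x),\\
w&\text{otherwise.}
\end{cases}
\end{equation}
The density of $W_{q,1}$ is
\begin{equation}
R(q)\Equaldef1-2\int_0^q\bigl(M-\phi(x)\bigr)\,dx .
\end{equation}
It decreases strictly from $1$ to $\rho_\ell\Equaldef R(q^\star)>1-M^2$.

\begin{theorem}\label{thm:bimodal}
Under Assumption~\ref{ass:human}, the limit
\[
V(\rho)=\lim_{\beta_M\to\infty}\ \sup_{W\in\mathcal W_\rho}\underline J(W)
\]
exists in the following cases.
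\begin{enumerate}[(i)]
\item If $1-M^2\le\rho<\rho_\ell$, then $V(\rho)=M+\ell\alpha(M)$. The graphon $W_{q^\star,w}$ of density $\rho$ attains this value in the limit.
\item If $\rho_\ell<\rho<1$, then $V(\rho)=q+\ell\alpha(q)$, where $R(q)=\rho$. The limiting values of the graphons $W_{p,w}$ of density $\rho$ approach it as $p\uparrow q$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Fix $p\in(0,q^\star]$ and $w<1$. Put $\hat p=p$ if $p<q^\star$, and $\hat p=M$ otherwise. In $W_{p,w}$, the machine neighbors of $x\le\hat p$ form the interval $[\psi(x),\min\{\phi(x),M\}]$. In any steady state $a$, the humans play $\alpha(\int_Ia)$.

Suppose that $a\ge1-\varepsilon$ almost everywhere on $[0,t]$, which is vacuous for $t=0$. For $t\le x\le\min\{t+\varepsilon,\hat p\}$, we have $\int_0^x(1-a)\le2\varepsilon$. By \eqref{eq:phi},
\[
z_a(x)\ge-w\theta s(x)-2\varepsilon+\theta s\bigl((x-2\varepsilon)_+\bigr).
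\]
For small $\varepsilon$, this is at least $(1-w)\theta s(0)/2$, uniformly in $x$. Hence $a(x)\ge1-\varepsilon$ when $\beta_M$ is large. Induction reaches $\hat p$, so
\[
\liminf_{\beta_M\to\infty}\underline J(W_{p,w})\ge\hat p+\ell\alpha(\hat p).
\]
As $w$ ranges over $[0,1)$, the density ranges over $[1-M^2,R(p))$. This gives both lower bounds.

\emph{Upper bound in (i).} For each $t$, the function
\begin{equation}\label{eq:slope}
A\mapsto A-\ell\sigma\bigl(\beta_H(t+A-\theta)\bigr)
\end{equation}
vanishes at $\ell\alpha(t)$ and has slope at least $1-\ell\beta_H/4>0$. In a steady state of any graphon, $a\ge\theta$ on $H$, so all incentives are at most $M+\int_Ha-\theta$. Therefore $\int_Ha\le\ell\alpha(M)$.

\emph{Upper bound in (ii).} A designer might raise human adoption by cutting links to machines that hunt hare. We must show that this does not pay. Let $W\in\mathcal W_\rho$, and put
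\[
u=\int_H\int_I(1-W),\qquad\gamma=\frac{\beta_H}{4-\ell\beta_H}.
\]
By Proposition~\ref{prop:basic}, the trajectory from $a_0=\theta\one_H$ increases to $\underline a$. Write $Q_t=\int_Ia_t$ and $A_t=\int_Ha_t$. Since $a_t\ge\theta$ on $H$,
\[
z_{a_t}(x)\le Q_t+A_t-\theta+\theta\int_I\bigl(1-W(x,y)\bigr)\,dy .
\]
Integrate $a_t\le\sigma(\beta_Hz_{a_t})$ over $H$. Using $\sigma'\le1/4$ and \eqref{eq:slope}, we get
\begin{equation}\label{eq:A}
A_t\le\ell\alpha(Q_t)+\gamma\theta u .
\end{equation}
The humans thus contribute at most $A_t-\ell\theta\le\theta s(Q_t)+\gamma\theta u$ to the incentive of any machine. Let $E_I$ be the energy of the restriction of $W$ to $I^2$, and let $S(t)=\int_0^ts$. The computation of Lemma~\ref{lem:noise}, performed on $I$, gives
\begin{equation}\label{eq:EI}
E_I(a_t)\le\theta S(Q_t)+\gamma\theta uQ_t+1/\beta_M
\end{equation}
for all $t\in[0,\infty]$.

Put $p=\min\{Q_\infty,q^\star\}$, $q_0=M$, and $q_k=\psi^{k-1}(p)$ for $k\ge1$. Fix $K$ with $\psi^K(q^\star)=0$. Apply Lemma~\ref{lem:layer} on $I$ to the states of the trajectory with machine masses $q_1,\dots,q_K$. By \eqref{eq:EI},
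\begin{equation}\label{eq:II}
\iint_{I^2}W\le L(p)+2\gamma\Lambda u+\frac{2\lambda_K}{\theta\beta_M},
\end{equation}
where
\[
L(p)=\sum_{k=0}^Kr^k(q_k-q_{k+1})^2+2\sum_{k=1}^Kr^{k-1}S(q_k).
\]

To evaluate $L(p)$, apply the same lemma to $W_{p,1}$ on $I$, with $m_k=\one_{[0,q_k]}$. Its layers satisfy the equality conditions, because $q_{k+1}=\psi(q_k)$ for $k\ge1$ and $(p,M]$ is a clique. By \eqref{eq:phi}, the energy of $\one_{[0,x]}$ for $x\le p$ is
\[
\int_0^x\bigl[\theta(\phi(y)-y)-(1-\theta)(y-\psi(y))\bigr]\,dy=\theta S(x).
\]
Hence $L(p)=R(p)-1+M^2$.

We also have $\rho\le\iint_{I^2}W+1-M^2-2u$, and Assumption~\ref{ass:human} gives $1-\gamma\Lambda\ge\gamma\theta M$. Combining these facts with \eqref{eq:II},
\[
R(q)\le R(p)-2M\gamma\theta u+\frac{2\lambda_K}{\theta\beta_M}.
\]
Fix $q'\in(q,q^\star)$. For large $\beta_M$, uniformly in $W$, it follows that $2M\gamma\theta u\le R(p)-R(q')$. Thus $p\le q'$, and so $p=Q_\infty$. Since $|R'|\le2M$, we also get $\gamma\theta u\le q'-p$. By \eqref{eq:A},
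\[
\underline J(W)\le p+\ell\alpha(p)+\gamma\theta u\le q'+\ell\alpha(q').
\]
Letting $q'\downarrow q$ completes the proof.
\end{proof}

The optimal value is discontinuous at $\rho_\ell$, where machine adoption in these designs falls from $M$ to less than $M/r$. On both sides, it is asymptotically optimal to make the noisy agents hubs.

\begin{remark}[Water-filling]
For $\beta_H=0$, we have $s=\ell(r-1)/2$. By \eqref{eq:phi}, the layer masses $n_k=\psi^k(M)-\psi^{k+1}(M)$ satisfy $n_{k-1}=rn_k+s$ whenever $n_k>0$, and the last positive one is at most $s$. Consequently
\begin{equation}\label{eq:water}
\begin{aligned}
n_k&=\bigl(\nu r^{-k}-\ell/2\bigr)_+,\\
\rho_\ell&=\ell+\sum_{k\ge0}r^kn_k(n_k+\ell),
\end{aligned}
\end{equation}
where the level $\nu$ is fixed by $\sum_kn_k=M$. The second formula is $\rho_\ell=1-M^2+L(q^\star)$.
\end{remark}

\section{Finite Networks}\label{sec:finite}

Let $G$ be a simple graph on $N$ agents, identified with its step graphon. Its density is twice its number of edges divided by $N^2$. In state $X\in\{0,1\}^N$, agent $i$ has incentive
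\[
z_i(X)=\frac1N\sum_{j\sim i}(X_j-\theta).
\]
At the rings of an independent rate-one Poisson clock, it chooses action $1$ with probability $\sigma(\beta_iz_i(X))$. Write $\bar X=\sum_iX_i/N$. Fix $\xi\in(1/r,1]$, and let $\tau$ be the first time that $\bar X\ge\xi$, starting from $X=0$.

\subsection{Heterogeneous Rationality}

The chain need not be reversible. The next result requires no knowledge of its stationary law.

\begin{theorem}\label{thm:finite}
\begin{enumerate}[(i)]
\item Let $\rho$, $c$, and $\beta$ be as in Theorem~\ref{thm:main}(i). Put $\beta_i=\beta(i/N)$, and link $i<j$ when $j\le ci$. For every $\varepsilon>0$, there is a time $T$, depending on $\theta,\rho,\beta,\varepsilon$ but not on $N$, such that
\[
\sup_{t\ge T}\max_{X(0)}\mathbb P\bigl(|\bar X(t)-\underline J(B_c)|>\varepsilon\bigr)\to0
\]
as $N\to\infty$.
\item Let $\rho>\rho^\star$ and $\min_i\beta_i\ge3/\Gamma(\rho)$. On every graph of density at least $\rho$,
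\[
\mathbb P(\tau\le t)\le(1+Nt)(N+1)e^{-2\delta^2N},
\]
where $\delta=\min\{\xi-1/r,\Gamma(\rho)/2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All chains below share their clocks and the uniform random variables used for updates.

For (i), Theorem~\ref{thm:main} provides a time $T$ at which the trajectories of \eqref{eq:dyn} from $0$ and $1$ have mass within $\varepsilon/2$ of $\underline J(B_c)$. By the Markov property and monotonicity, it suffices to treat $t=T$ and these two initial states.

Let $a^N$ solve \eqref{eq:dyn} for the finite graph and the rationalities $\beta_i$. These data converge in $L^1$ to $B_c$ and $\beta$, so Gr\"onwall's inequality gives $a^N_T\to a_T$ in $L^1$. Let $Y(0)=X(0)$, and let $Y_i$ update to $1$ at time $t$ with probability $\sigma(\beta_iz_i(a^N_t))$. The $Y_i(t)$ are independent with means $a^N_t(i)$. Hence $d(t)=\max_i\mathbb P(X_i(t)\ne Y_i(t))$ satisfies
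\[
d(t)\le\frac{\sup\beta}{4}\int_0^t\bigl(d(t')+N^{-1/2}\bigr)\,dt' .
\]
Thus $d(T)\to0$, and the Markov and Chebyshev inequalities give (i).

For (ii), put $\beta_0=3/\Gamma(\rho)$ and $g(z)=\min\{1,e^{\beta_0(z+\delta)}\}$. Then $\sigma(\beta_i(z+\delta))\le g(z)$ for all $i$. Let $p\in[0,1]^N$ be the least steady state for $g$. Since $1/\beta_0+\delta<\Gamma(\rho)$, Lemmas~\ref{lem:barrier} and~\ref{lem:noise} show that its mean satisfies $\bar p<1/r$.

Let the $Y_i$ be independent stationary chains that update to $1$ with probability $p_i$. Call a state $Y$ exceptional if $\bar Y\ge\bar p+\delta$, or if $z_i(Y)\ge z_i(p)+\delta$ for some $i$. Until $Y$ becomes exceptional, $X\le Y$ and $\bar X<\xi$. Given the clocks, $Y$ has the same product law initially and after every ring. By Hoeffding's inequality, this law gives the exceptional states probability at most $(N+1)e^{-2\delta^2N}$. The expected number of rings by time $t$ is $Nt$, and a union bound finishes the proof.
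\end{proof}

\subsection{The Fastest Network of a Given Density}

For identical agents, the least energy barrier over all adoption orders is, up to normalization, the tilted cutwidth of \cite{ms}. We now show that the bound $\Gamma(\rho)$ on this barrier is sharp, and that it governs the optimal learning time.

\begin{theorem}\label{thm:exponent}
Let $\rho\in(\rho^\star,1)$ and $\beta_i=\beta>0$ for all $i$. Let $T_N$ be the minimum of $\mathbb E\tau$ over graphs on $N$ agents with density at least $\rho$. Then
\begin{align*}
\liminf_{N\to\infty}\frac{\log T_N}{N}&\ge\beta\Gamma(\rho)-\log2,\\
\limsup_{N\to\infty}\frac{\log T_N}{N}&\le\beta\Gamma(\rho)+2+\log\bigl(2\lceil\beta\rceil\bigr).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Identify states with sets of adopters, so that $E$ is submodular. We claim that every path from $\emptyset$ to a set of size at least $\xi N$ visits a state with $E\ge\Gamma(\rho)$. We reduce to increasing paths by the uncrossing argument of Bienstock and Seymour \cite{bs}; see also \cite{ms}.

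If the claim fails, there is a sequence $\emptyset=S_0,\dots,S_n$ with $|S_j\setminus S_{j-1}|\le1$, $|S_n|\ge\xi N$, and $E(S_j)<\Gamma(\rho)$ for all $j$. For this $n$, choose one that minimizes $\sum_jE(S_j)$, and then $\sum_j|S_j|$. The size constraints are preserved if we replace $S_j$ by $S_{j-1}\cup S_j$, or $S_{j-1}$ by $S_{j-1}\cap S_j$. The first replacement shows that $E(S_{j-1}\cup S_j)\ge E(S_j)$. Submodularity then gives $E(S_{j-1}\cap S_j)\le E(S_{j-1})$, and the second replacement forces $S_{j-1}\subseteq S_j$. Since $E$ is affine in each coordinate, linear interpolation yields a path that contradicts Lemma~\ref{lem:barrier}.

The chain observed at clock rings is reversible with weights $e^{-\beta NE(S)}$, and $E(\emptyset)=0$. At any step, it is therefore in state $S$ with probability at most $e^{-\beta NE(S)}$. Hence $\mathbb P(\tau\le t)\le Nt\,2^Ne^{-\beta N\Gamma(\rho)}$, which gives the lower bound.

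\emph{Construction.} For a graphon $W$, put
\[
f_W(x)=\theta\int_x^1W(x,y)\,dy-(1-\theta)\int_0^xW(x,y)\,dy,
\]
so that $E(\one_{[0,x]})=\int_0^xf_W$. We construct $W\in\mathcal W_\rho$ with
\begin{equation}\label{eq:deficit}
\int_0^1(f_W)_+\le\Gamma(\rho).
\end{equation}
For $K\ge1$, the points $x_j=\lambda_j/\lambda_K$ and $y_j=\lambda_j/\lambda_{K+1}$ interlace:
\[
0=x_0<y_1<x_1<\dots<y_K<x_K=y_{K+1}=1 .
\]
Let $h$ be linear between these points, with $h(x_j)=x_{j+1}$ for $0\le j<K$, $h(y_j)=y_{j+1}$ for $1\le j\le K$, and $h(1)=1$. Let $U_K$ link $x<y$ exactly when $y\le h(x)$.

The function $f_{U_K}$ is linear between the same points. It equals $\theta x_1$ at $0$ and is negative at $1$. It vanishes at all the other points, because $\lambda_{j+1}-\lambda_j=r(\lambda_j-\lambda_{j-1})$. Thus
\[
\int(f_{U_K})_+=\frac{\theta}{2\lambda_K\lambda_{K+1}}\Equaldef\Gamma_K,
\]
and $E(\one_{[0,x]})=\Gamma_K$ for $y_1\le x\le y_K$.

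Let $\rho_K$ be the density of $U_K$. The equality case of Lemma~\ref{lem:layer} applies to the layers cut by the $y_j$, and also to those cut by the $x_j$. So $(\rho_K,\Gamma_K)$ lies on the $K$th line in \eqref{eq:Gamma}, and on the $(K-1)$st if $K\ge2$. In particular, $\rho_K=(r^K+1)/\lambda_{K+1}$, so $\rho_1=1$ and $\rho_K\to\rho^\star$. For some $K$, a convex combination of $U_K$ and $U_{K+1}$ has density $\rho$. Both endpoints lie on the $K$th line, and $W\mapsto\int(f_W)_+$ is convex. This proves \eqref{eq:deficit}.

\emph{Upper bound.} Apply the construction at a density $\rho'\in(\rho,1)$. Sample edges independently, with probabilities given by the averages of $W$ over an $N\times N$ grid. By the inequalities of Hoeffding and Jensen, for large $N$ some resulting graph has density at least $\rho$ and satisfies
\[
\frac1N\sum_if_i\le\Gamma(\rho')+o(1),
\]
where $f_i=\bigl(-z_i(\{1,\dots,i-1\})\bigr)_+$.

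Split the agents into $n=\lceil\beta\rceil$ consecutive groups of size at most $N/n+1$, and split a unit time interval into $n$ equal windows. With probability $(en)^{-N}$, every agent rings exactly once in the interval and does so in the window of its group. Condition on such clocks. If all earlier updates in the interval chose $1$, agent $i$ chooses $1$ with probability at least
\[
\tfrac12\exp\bigl(-\beta(f_i+1/n+1/N)\bigr).
\]
From any state, all agents therefore adopt within unit time with probability at least
\[
\exp\bigl(-N[\beta\Gamma(\rho')+2+\log(2n)+o(1)]\bigr).
\]
The reciprocal bounds $\mathbb E\tau$. Letting $\rho'\downarrow\rho$ completes the proof.
\end{proof}

\section{Numerical Results}\label{sec:numerical}

We evaluate the formulas at $\theta=0.3$, for which $r=7/3$ and $\rho^\star=4/7$. Above this density, sufficiently rational agents have guaranteed adoption below $3/7$ on every graphon. Design still affects the escape time: at $\rho=0.7$, the optimal barrier is $\Gamma\approx0.0036$, while the constant graphon has barrier $\rho\theta^2/2=0.0315$.

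Table~\ref{tab:noise} shows the effect of purely random agents. Making five percent of the population random raises the critical density from $0.571$ to $0.689$.

\begin{table}[h!]
\centering
\caption{Critical density \eqref{eq:water} for $\theta=0.3$ and $\beta_H=0$.}
\label{tab:noise}
\begin{tabular}{|c|cccc|}
\hline
$\ell$ & 0.01 & 0.05 & 0.15 & 0.30\\
\hline\hline
Machine layers & 6 & 4 & 3 & 2\\
$\rho_\ell$ & 0.605 & 0.689 & 0.817 & 0.925\\
\hline
\end{tabular}
\end{table}

The human population of \cite{source} has $\ell=0.5$ and $\beta_H=2$, which satisfy \eqref{eq:noisy}. Here $\ell\alpha(0)\approx0.233$, $q^\star=\Lambda=0.05$, and $\beta_H(\ell+\theta M+\Lambda)=1.4$, so Assumption~\ref{ass:human} holds. As $\beta_M\to\infty$, the optimal guaranteed adoption is about $0.881$ for $0.75\le\rho<\rho_\ell\approx0.989$. It drops to $0.3$ just above $\rho_\ell$ and tends to $0.233$ as $\rho\to1$. Omitting a well-chosen $1.2\%$ of all links thus raises guaranteed adoption from $23\%$ to $88\%$.

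\section{Conclusions}\label{sec:conclusions}

We studied graphon design for a stag hunt with $\theta<1/2$, without a contraction assumption. The largest density at which deadlocks can be excluded for every bounded rationality profile is $(1-2\theta)/(1-\theta)$ if the ranking of the agents is known. It is the positive part of $(1-4\theta)/(1-2\theta)$ otherwise. Band graphons attain both values when they are positive, whereas SBMs of fixed density with a bounded number of blocks fail at high rationality. In the setting of Theorem~\ref{thm:bimodal}, it is asymptotically optimal to make the noisy agents hubs and to arrange the rational ones in a widened band.

Some questions are not settled here. We have not computed the largest deadlock-free density for a single fixed rationality profile. Theorem~\ref{thm:bimodal} does not cover $\rho=\rho_\ell$, densities below $1-M^2$, or humans outside Assumption~\ref{ass:human}. Finally, for heterogeneous agents, Theorem~\ref{thm:finite} gives an exponential lower bound on the escape time but does not identify the optimal exponent.

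\end{document}
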